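# AN AREA LAW FOR ROBUST SYMBOLIC COMPUTATION IN SIZE-LIMITED RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many symbols can a ReLU module of a given size protect against noise that enters at every step? We answer this for a state of fixed dimension $d$ confined to $[-B,B]^d$, with unrestricted weights, encoder, and decoder. Let disturbances have $\ell_\infty$ radius $\sigma$, let the module have a fixed number $L$ of hidden layers of width $w$, and put $R=B/\sigma$ and $h=\min\{w^L,R\}$. For $w\ge C_d\log R$, the largest number of symbols that can be stored for $T$ steps is $\Theta\big((R/T)^d+hR^{d-1}\big)$, and the longest realizable cyclic counter has $\Theta\big((R/T)^d+h^{d/(d+1)}R^{d^2/(d+1)}\big)$ states. The upper bounds hold at every width and assume neither openness nor a reachable inner radius. Once the width exceeds a constant depending on $d$, they are attained within polylogarithmic factors. Permanent storage by a module of fixed size therefore scales with area rather than volume. Under Gaussian noise, we determine both capacities up to factors polylogarithmic in $RT$.

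## 1 INTRODUCTION

A neural module that executes a symbolic rule many times must repair the errors in its own state. The standard method surrounds each symbol with a region that the dynamics contracts (Omlin & Giles, 1996; Koulakov et al., 2002). The standard obstruction is packing: a bounded noisy state distinguishes finitely many symbols (Casey, 1996; Maass & Orponen, 1998), at most of order $R^d$ under full-ball noise (see also Zhang & Xu, 2026). Anonymous (2027), the starting point of this work, adds the horizon to this bound. If every terminal reachable set contains a ball of radius $T\sigma$ around its code, at most $\lceil R/T\rceil^d$ symbols survive, and a ReLU network of unrestricted size attains that count. That paper names two limitations: the inner ball is a hypothesis, and network size is not accounted for. The two are linked. Error correction removes the inner ball, and the size of a network limits how much it can correct.

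Earlier results treat the extremes. An affine return map that fixes the codes cannot contract the directions separating them (Chung et al., 2026), while a large network can round every coordinate at every step. Small piecewise-affine maps simulate stack machines in exact arithmetic (Moore, 1990; Koiran et al., 1994; Siegelmann & Sontag, 1995; Bournez et al., 2026), and trigonometric rounding makes machine simulation robust on unbounded domains (Graça et al., 2005). A planar piecewise-linear map can have infinitely many attractors (Simpson, 2014), although nondegenerate noise leaves a compact system with finitely many (Araújo, 2000). We know of no earlier matching bounds on capacity in terms of noise, horizon, and size.

We give such bounds for two systems central to Anonymous (2027): the identity transition and the cyclic counter (Theorems 1 and 2). They concern fixed dimension and depth, bounded states, and unrestricted weights. For bounded noise they are tight up to constants from logarithmic width onward, and up to logarithmic factors from constant width onward. The upper bounds rest on a dichotomy. Each symbol either occupies as much volume as if its errors were never corrected, or has exclusive use of a noise-sized cube next to a region boundary. The constructions use this boundary area by emptying one coordinate into the others, erasing its error, and refilling it. All proofs are in the appendix.

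## 2 Formal Setting

### 2.1 Neural Execution Semantics

Let $\mathcal X=[-B,B]^d$, $\sigma>0$, and $R=B/\sigma\ge2$. A module is a Borel map $F:\mathbb R^d\to\mathbb R^d$. A trajectory satisfies
$$f_t=F(f_{t-1})+\xi_t .$$
*Bounded disturbances* are arbitrary subject to $\|\xi_t\|_\infty\le\sigma$. In that model, $\mathsf{Tube}_t$ is the set of states reachable at time $t$ from a given $f_0$. *Gaussian disturbances* are independent with law $N(0,\sigma^2I)$.

Let $S$ be a finite set and $r:S\to S$ a transition. The module *realizes $r$ through horizon $T$* if there are an encoder $\eta:S\to\mathcal X$ and a Borel decoder $\delta:\mathbb R^d\to S$ such that, for each $s$, the trajectory from $f_0=\eta(s)$ satisfies
$$f_t\in\mathcal X\quad\text{and}\quad\delta(f_t)=r^t(s)\qquad\text{for all }0\le t\le T .$$
This must hold for every bounded disturbance sequence, or with probability at least $2/3$ in the Gaussian model. The decoder does not know the time, and its output is never fed back.

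The bounded model is the decoded correctness of Anonymous (2027), except that the whole trajectory must stay in $\mathcal X$. Some such condition is needed, since a module could otherwise outrun the noise by magnifying its state.

### 2.2 Size-Limited Capacity

Consider feed-forward ReLU modules with $L$ hidden layers of width at most $w$, an affine output layer, and arbitrary real weights. Let $\mathsf{Mem}(T)$ be the largest $N$ for which one of them realizes the identity on $N$ states through horizon $T$. Let $\mathsf{Cyc}(T)$ be the corresponding number for the counter $s\mapsto s+1\bmod N$. Throughout,
$$h=\min\{w^L,R\},$$
logarithms have base two, and $|K|$ is the volume of a set $K\subseteq\mathbb R^d$.

**Running Example: A Scalar Counter.** Place $N$ equally spaced codes on a line and translate each to the next. Send a neighborhood of the last code to the first by a constant map. This takes a constant number of units and erases the error once per revolution. The error reaches $N\sigma$ and must stay below the spacing, so the design supports $N\asymp\sqrt R$ states. Theorem 1 shows that no scalar module of constant size does better, and that such a module stores only $O(1)$ symbols permanently.

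## 3 Capacity Laws

**Theorem 1 (Capacity under bounded disturbances).** *Fix $d,L\ge1$. There is $C_0=C_0(d)$ such that, for all $R\ge2$, $1\le T\le\infty$, and $w\ge C_0\log R$,*
$$\mathsf{Mem}(T)\asymp\Big(\frac RT\Big)^d+hR^{d-1},\qquad 
\mathsf{Cyc}(T)\asymp\Big(\frac RT\Big)^d+h^{\frac d{d+1}}R^{\frac{d^2}{d+1}} .$$
*The implied constants depend only on $d$ and $L$. The upper bounds hold for every $w\ge1$. For every $w\ge C_0$, the lower bounds hold after division by $(\log R)^{2d}$.*

For counters, the order $(R/T)^d$ is therefore correct without an inner-radius hypothesis up to the horizon $T_*=(R/h)^{1/(d+1)}$. Beyond $T_*$, running forever costs only a constant factor. Keeping the packing order $R^d$ forever requires $w^L=\Omega(R)$.

For any fixed $w\ge C_0$, the theorem gives
$$\mathsf{Mem}(\infty)=R^{\,d-1+o(1)},\qquad\mathsf{Cyc}(\infty)=R^{\,d-1+\frac1{d+1}+o(1)}.$$
Storage costs exactly one dimension. Counting costs less, because the states of a counter can take turns at the same activation boundary.

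**Theorem 2 (Capacity under Gaussian disturbances).** *Fix $d,L\ge1$. There is $C_0=C_0(d)$ such that, for $R,w\ge C_0$ and $1\le T\le2^R$, the ratios of $\mathsf{Mem}(T)$ and $\mathsf{Cyc}(T)$ to*
$$\Big(\frac R{\sqrt T}\Big)^d+hR^{d-1}\qquad\text{and}\qquad\Big(\frac R{\sqrt T}\Big)^d+h^{\frac d{d+2}}R^{\frac{d(d+1)}{d+2}},$$
*respectively, lie between $c(\log RT)^{-5d/2}$ and $C(\log R)^{3/2}$. Here $c,C>0$ depend only on $d$ and $L$.*

The area term $hR^{d-1}$ is the same in both models, so it does not depend on the disturbances being adversarial.

## 4 Capacity without Inner Reachability

**Definition 1 (Line complexity and clearance).** *A module $F$ has line complexity at most $\kappa$ if $\mathcal X$ is partitioned into finitely many convex Borel sets, called regions, such that $F$ is affine on each and every axis-parallel line meets at most $\kappa$ of them. The clearance $\rho_F(z)$ of $z\in\mathcal X$ is the $\ell_\infty$ distance from $z$ to the complement in $\mathbb R^d$ of its region.*

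Continuity is not required, so threshold units are also covered.

**Lemma 1 (Boundary layers).** *A ReLU module with $L$ hidden layers of width $w$ has line complexity at most $(w+1)^L$. If $F$ has line complexity at most $\kappa$, then for every $a>0$,*
$$|\{z\in\mathcal X:\rho_F(z)\le a\}|\le2ad\kappa(2B)^{d-1}.$$

The first assertion is the usual count of pieces along a line (Telgarsky, 2016). Hanin & Rolnick (2019) use the area of region boundaries to measure network complexity. The next theorem relates that area to memory.

**Theorem 3 (Unconditional horizon bound).** *Let $F_1,\dots,F_T$ have line complexity at most $\kappa$, and apply $F_t$ at step $t$ with bounded disturbances. Suppose that all trajectories from $N$ initial points stay in $\mathcal X$ and that their time-$T$ tubes are pairwise disjoint. Then, for every integer $1\le\tau\le T$,*
$$N\le(R/\tau)^d+2d\kappa(\tau-1)R^{d-1}.\tag{1}$$
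*If one such module realizes the identity on $N$ states through horizon $2\tau-1$, then*
$$N\le(R/\tau)^d+2d\kappa R^{d-1}.\tag{2}$$

The modules in (1) may be selected by an input word. The bound thus applies to every automaton along every word that permutes its states. In the range of Theorem 1, no permutation supports more than a constant multiple of the states of the best counter. Bound (2) applies to every automaton with an idle input.

The proof linearizes the execution and pulls the terminal tube back to earlier times. If the tube or a pulled-back set leaves its affine region, the symbol owns a cube at a boundary. Otherwise the Brunn–Minkowski inequality shows that the pulled-back sets are large on average, however the module contracts or expands. The first alternative resembles the classical method of counting attractors by finding a critical point in each basin (Singer, 1978). Brunn–Minkowski estimates for disturbed linear systems are familiar from data-rate-limited control (Nair et al., 2007).

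**Theorem 4 (Gaussian horizon bound).** *Suppose that a module of line complexity at most $\kappa$ realizes a permutation of $N$ states through a finite horizon $T$ under Gaussian disturbances. For every integer $1\le\tau\le T$,*
$$N\le C_d\Big[(R/\sqrt\tau)^d+(\tau-1)\,\kappa R^{d-1}\log R\,\sqrt{\log2\tau}\Big].$$
*For the identity, the factor $\tau-1$ may be replaced by $1$ whenever $2\tau-1\le T$.*

## 5 Realization by Refreshing

The constructions treat each coordinate as a stack of bits, following the machine simulations cited in Section 1. Popping a bit magnifies both the error and the tolerance for it. When a stack is empty, only a base digit with $k$ values remains, and a staircase with $k$ steps can round it. As in dynamic random-access memory, the contents are repeatedly read out and written back. The other $d-1$ coordinates must hold all the bits at the moment of rounding, which allows about $kR^{d-1}$ symbols.

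A counter can also wait for $\tau$ steps between refreshes, multiplying its number of states by $\tau$. Under bounded noise, waiting uses a factor $\tau$ of precision in each coordinate and one more factor $\tau$ for the clock. The spare precision is $R/k$, so $\tau^{d+1}\asymp R/k$.

**Proposition 1 (Refreshing realization).** *Let $\nu\in\{1,2\}$, and let $m\ge0$, $p\ge1$, and $1\le k\le p^L$ be integers. Put $n=(d+\nu)m$ and $D=k^d2^{(d-1)n}$. There is $C=C(d)$ for which, in each row below, ReLU modules with $L$ hidden layers realize the identity on $D$ states and the counter on any $N\le2^{\nu m}D$ states.*

| Case | Disturbances | Horizon | Width | Condition |
|---|---|---|---|---|
| (i) $\nu=1$ | bounded | $\infty$ | $4dp+C(m+1)$ | $R\ge Ck2^n$ |
| (ii) $\nu=1$ | bounded | $\infty$ | $4dp+C$ | $R\ge C(n+2)^2k2^n$ |
| (iii) $\nu=2$ | Gaussian | $T$ | $4dp+C$ | $R\ge C(n+2)^2k2^n\sqrt{\log 2T}$ |

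These weights depend on the noise level. For storage, the dependence can be removed at an arbitrarily small cost in the exponent.

**Corollary 1 (One network for all small noise levels).** *Fix $B>0$, $d\ge2$, and $\varepsilon>0$. A single one-hidden-layer ReLU module stores at least $R^{d-1-\varepsilon}$ symbols forever under bounded disturbances, for every sufficiently small $\sigma$. The encoder and decoder may depend on $\sigma$. No fixed ReLU module stores more than $O(R^{d-1})$.*

Such memories cannot be certified by assigning one invariant ball or polytope to each symbol.

**Proposition 2 (Convex certificates).** *Let $F$ be a ReLU module. Let $K_1,\dots,K_N\subseteq\mathcal X$ be disjoint nonempty compact convex sets with $F(K_s)+[-\sigma,\sigma]^d\subseteq K_s$. Then $N$ is at most the number of regions of $F$, regardless of $\sigma$.*

## 6 Discussion, Limitations, and Conclusion

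The laws describe high precision at fixed dimension. The bounds improve on packing only when the line complexity is small compared with $R$, so they do not constrain the 128-dimensional modules of Anonymous (2027). Noise enters the state between updates, while hidden units are evaluated exactly. The constructions use large weights and carry no training guarantee. We do not determine the logarithmic factors at widths below $\log R$ or in the Gaussian model. Smooth activations and rank-deficient disturbances are not covered.

Within this setting, capacity has two sources. Volume protects symbols for a limited time, and the area of the region boundaries determines how many can be protected for longer.

## APPENDIX

Constants $c,C$ and $O(1)$ terms depend only on $d$ unless stated otherwise. We use two classical inequalities (see Gardner, 2002). For nonempty compact convex sets, the Brunn–Minkowski inequality states $|K+K'|^{1/d}\ge|K|^{1/d}+|K'|^{1/d}$. For positive semidefinite matrices, Minkowski's determinant inequality states $\det(\Sigma+\Sigma')^{1/d}\ge(\det\Sigma)^{1/d}+(\det\Sigma')^{1/d}$.

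### A.1 Boundary layers

*Proof of Lemma 1.* Call a unit active when its preactivation is positive. The points of $\mathcal X$ with a given activation pattern form a convex Borel set on which the network is affine. On a segment where the patterns of all earlier layers are constant, each unit of the next layer switches at most once. Each layer therefore multiplies the number of pieces along a line by at most $w+1$.

For the volume bound, fix $b>a$ and a region $P$. Define convex sets $P^0=P$ and $P^j=\{z:z+[-b,b]e_j\subseteq P^{j-1}\}$. Points of $P^d$ have clearance at least $b$. A line parallel to $e_j$ meets $P^{j-1}\setminus P^j$ in length at most $2b$, and only if it meets $P$. Fubini's theorem gives
$$\sum_P|P^{j-1}\setminus P^j|\le2b\kappa(2B)^{d-1}.$$
Sum over $j$ and let $b\downarrow a$. □

### A.2 Unconditional horizon bound

Rescale so that $\sigma=1$ and $B=R$, and write $Q=[-1,1]^d$.

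**Lemma 2 (Sliding a cube).** *Let $P$ be a region, $x\in P$, and $V$ a convex set containing $0$, with $x+V+Q\not\subseteq P$. There is $y\in V$ such that every point of $\mathcal X$ in the open cube $x+y+\operatorname{int}Q$ has clearance at most $2$. If $x+Q\subseteq P$, this cube can be chosen inside $P$.*

*Proof.* The function $g(y)=\operatorname{dist}_\infty(x+y,\mathbb R^d\setminus P)$ is continuous and is at most $1$ somewhere on $V$. If $g(0)\ge1$, which holds when $x+Q\subseteq P$, choose $y\in V$ with $g(y)=1$. The open cube then lies in $P$, within distance $2$ of its complement. If $g(0)<1$, take $y=0$. The cube then contains a point of $P$ and a point outside $P$, and has diameter $2$. □

**Lemma 3 (Boundary or volume).** *Fix an initial point $x_0$ whose trajectories stay in $\mathcal X$ through time $\tau$. For $1\le t\le\tau$, let*
$$W_t=\{z\in\mathcal X:F_\tau\circ\dots\circ F_{t+1}(z)\in\mathsf{Tube}_\tau\}.$$
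*At least one of the following holds.*

*(a) For some $t<\tau$, the set $W_t$ contains an open cube of side $2$ on which $\rho_{F_{t+1}}\le2$.*

*(b) There are compact convex sets $K_t\subseteq W_t$ with $\frac1\tau\sum_{t=1}^\tau|K_t|\ge(2\tau)^d$.*

*Proof.* Let $x_t$ be the undisturbed trajectory. For $1\le t<\tau$, let $P_t$ be the region of $F_{t+1}$ containing $x_t$, and let $A_t$ be the linear part of $F_{t+1}$ there. Define
$$Y_1=Q,\quad Y_{t+1}=A_tY_t+Q,\qquad Z_\tau=Y_\tau,\quad Z_t=\{y:A_ty\in Z_{t+1}\}.$$
Backward induction gives $Q\subseteq Y_t\subseteq Z_t$. Continuing with zero disturbances shows that $\mathsf{Tube}_t\subseteq W_t$.

*Case 1: $x_t+Y_t\not\subseteq P_t$ for some $t<\tau$.* For the first such $t$, we have $\mathsf{Tube}_t=x_t+Y_t$, and $Y_t$ has the form $V+Q$. Lemma 2 gives a cube inside this tube, proving (a).

In the remaining cases, $x_t+Q\subseteq P_t$ for all $t<\tau$, and $\mathsf{Tube}_\tau=x_\tau+Z_\tau$.

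*Case 2: $x_t+Z_t\not\subseteq P_t$ for some $t<\tau$.* Take the last such $t$. The undisturbed trajectory of a point of $(x_t+Z_t)\cap P_t$ lies in $x_s+Z_s$ at every later time $s$. Hence
$$(x_t+Z_t)\cap P_t\subseteq W_t .$$
For $t<s<\tau$, the set $Z_s$ is bounded and contains $\ker A_s$, so $A_s$ is invertible. If $A_t$ is also invertible, then
$$Z_t=Y_t+\sum_{s=t+1}^\tau(A_{s-1}\cdots A_t)^{-1}Q$$
has the form $V+Q$. If $A_t$ is singular, take $V=\ker A_t$. Then $V+Q\subseteq Z_t$ is unbounded. In either case Lemma 2 gives a cube in $(x_t+Z_t)\cap P_t$, proving (a).

*Case 3: $x_t+Z_t\subseteq P_t$ for all $t<\tau$.* Now $K_t=x_t+Z_t\subseteq W_t$, and every $A_t$ is invertible. Put $M_1=I$ and $M_t=A_{t-1}\cdots A_1$, so that
$$Z_t=\sum_{s=1}^\tau M_tM_s^{-1}Q .$$
Let $a_t=|\det M_t|^{1/d}$, and let $\bar a$ be the geometric mean of $a_1,\dots,a_\tau$. The Brunn–Minkowski and arithmetic–geometric mean inequalities give
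$$|Z_t|^{1/d}\ge2\sum_s\frac{a_t}{a_s}\ge2\tau\frac{a_t}{\bar a}.$$
The geometric mean of the volumes $|Z_t|$ is thus at least $(2\tau)^d$, and so is their arithmetic mean. □

*Proof of Theorem 3.* The time-$\tau$ tubes are disjoint, since a common point would have a common continuation to time $T$. For each $t$, the sets $W_t$ of different initial points are therefore disjoint subsets of $\mathcal X$. Averaging volumes over $t$ shows that at most $(R/\tau)^d$ initial points satisfy (b). By Lemma 1, the number satisfying (a) at a given $t$ is at most
$$4d\kappa(2R)^{d-1}/2^d=2d\kappa R^{d-1}.$$
Summing over $1\le t<\tau$ proves (1).

For (2), let $z$ belong to the set $W_t$ of a symbol $s$, with $t<\tau$. Then $F^\tau(z)$ lies in the time-$(\tau+t)$ tube of $s$. Since $\tau+t\le2\tau-1$, we have $\delta(F^\tau(z))=s$. The cubes of different symbols are thus disjoint even when they occur at different times, and one application of Lemma 1 counts them all. □

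### A.3 Gaussian horizon bound

Keep $\sigma=1$. Choose $1\le K\le C\sqrt{\log2\tau}$ such that a standard Gaussian vector has Euclidean norm above $K$ with probability at most $1/(100\tau)$. On $\mathcal X$, put $\omega(z)=\min\{1,2K/\rho_F(z)\}$. Lemma 1 gives
$$\int_{\mathcal X}\omega\le\int_0^1\min\Big\{(2R)^d,\frac{CK\kappa R^{d-1}}\theta\Big\}\,d\theta\le CK\kappa R^{d-1}\log R,\tag{3}$$
where the integral is split at $\theta=1/R$.

**Lemma 4 (Gaussian boundary or volume).** *Let $p_\tau:\mathbb R^d\to[0,1]$ be Borel and vanish outside $\mathcal X$. Define $p_t(z)=\mathbf 1_{\mathcal X}(z)\,\mathbb E\,p_{t+1}(F(z)+\xi)$ for $t<\tau$. If $p_0(x_0)\ge2/3$ for some $x_0$, then at least one of the following holds.*

*(a) $\int p_t\,\omega\ge0.09$ for some $1\le t<\tau$.*

*(b) $\frac1\tau\sum_{t=1}^\tau\int p_t\ge c\,\tau^{d/2}$.*

*Proof.* Let $x_t$ be the undisturbed trajectory, and put $G_1=\xi_1$. Given $G_t$, let $\Sigma_t$ be its covariance and $E_t=\{y:y^\top\Sigma_t^{-1}y\le1\}$. If $t<\tau$ and $x_t+KE_t$ lies in the interior of a region $P_t$, let $A_t$ be the linear part of $F$ there and put $G_{t+1}=A_tG_t+\xi_{t+1}$. Otherwise stop. Always $\Sigma_t\succeq I$. Let $\mathcal E$ be the event that $G_t\in KE_t$ for every constructed $G_t$. It has probability at least $0.99$, and on it $f_t=x_t+G_t$ for these $t$.

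We first record a sufficient condition for (a). Suppose that, for some $u$ and some $t<\tau$,
$$\mathbb E\,p_t(u+G_t)\ge0.1\quad\text{and}\quad u+KE_t\text{ lies in the interior of no region.}\tag{4}$$
Let $\lambda\ge1$ be the longest semiaxis of $E_t$. Every point of $(u+KE_t)\cap\mathcal X$ has clearance at most $2K\lambda$, so $\omega\ge1/\lambda$ there. The density of $G_t$ is at most $1/\lambda$, because its other semiaxes are at least $1$. Hence $\int p_t\,\omega\ge0.1-0.01$.

*Case 1: the construction stops at some $t<\tau$.* Then $\mathbb E\,p_t(x_t+G_t)\ge2/3-0.01$, and (4) holds with $u=x_t$.

Otherwise $\mathbb E\,p_\tau(x_\tau+G_\tau)\ge0.65$. For $v\in E_\tau$, the likelihood ratio of $G_\tau$ with respect to $v+G_\tau$ has second moment $\exp(v^\top\Sigma_\tau^{-1}v)\le e$ under the latter law. By Cauchy–Schwarz,
$$\mathbb E\,p_\tau(x_\tau+v+G_\tau)\ge0.65^2/e>0.15.\tag{5}$$
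Put $Z_\tau=E_\tau$ and $Z_t=\{y:A_ty\in Z_{t+1}\}$. Call $t<\tau$ *clear* if $x_t+Z_t+KE_t\subseteq\operatorname{int}P_t$.

Suppose that all times strictly between $t$ and $\tau$ are clear, that $y\in Z_t$, and that $x_t+y+KE_t\subseteq\overline{P_t}$. The boundary of $P_t$ is a null set. Almost surely on $\mathcal E$, the trajectory started at $x_t+y+G_t$ at time $t$ therefore follows the regions $P_s$. It ends at $x_\tau+v+G_\tau$, where $v=A_{\tau-1}\cdots A_ty\in E_\tau$. By (5),
$$\mathbb E\,p_t(x_t+y+G_t)\ge0.14.\tag{6}$$

*Case 2: some time is not clear.* Take the last such $t$. Move $y$ from $0$ along a segment in $Z_t$ until $x_t+y+KE_t$ first fails to lie in $\operatorname{int}P_t$. This ellipsoid still lies in $\overline{P_t}$, so it lies in the interior of no region. Now (6) gives (4).

*Case 3: all times are clear.* Every $Z_t$ is bounded, so every $A_t$ is invertible. Integrating (5) and (6) over $Z_t$ gives $\int p_t\ge0.14|Z_t|$. With $M_t$, $a_t$, and $\bar a$ as in Lemma 3, the ellipsoid $Z_t$ equals $\{y:y^\top H_t^{-1}y\le1\}$, where
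$$H_t=\sum_{s=1}^\tau(M_tM_s^{-1})(M_tM_s^{-1})^\top .$$
The determinant inequality gives $(\det H_t)^{1/d}\ge\sum_sa_t^2/a_s^2\ge\tau a_t^2/\bar a^2$. The geometric mean of the volumes $|Z_t|$ is therefore at least $c\tau^{d/2}$, which proves (b). □

*Proof of Theorem 4.* Let $p_\tau^s(z)$ be the probability that a trajectory started at $z$ at time $\tau$ stays in $\mathcal X$ and decodes to $r^T(s)$ at time $T$. Then $p_0^s(\eta(s))\ge2/3$. Since $r$ is a permutation, $\sum_sp_t^s\le\mathbf 1_{\mathcal X}$ for every $t$. At most $CR^d/\tau^{d/2}$ symbols therefore satisfy (b), and at most $\int\omega/0.09$ satisfy (a) at each $t$. Apply (3).

For the identity, instead let $p^s_\tau(z)$ be the probability that the trajectory from $f_0=z$ lies in $\mathcal X$ and decodes to $s$ at all times $0,\dots,\tau-1$. Again $p^s_0(\eta(s))\ge2/3$ and $\sum_sp^s_t\le\mathbf 1_{\mathcal X}$. For $1\le t<\tau$, the event defining $p_t^s(z)$ requires decoding to $s$ after each of $\tau-t,\dots,2\tau-t-1$ steps. Hence
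$$p^s_t(z)\le\Pr[\delta(f_\tau)=s\mid f_0=z].$$
The right side is independent of $t$ and sums to $1$ over $s$. So at most $\int\omega/0.09$ symbols satisfy (a) in total. □

### A.4 Stack programs as ReLU modules

Rescale $\mathcal X$ to $[0,1]^d$, so that the noise level is $\epsilon=1/(2R)$.

**Registers.** Fix integers $k,\tau\ge1$ and a gap $\beta\in[0,1/2]$, and put $\gamma=(1-\beta)/2$. The letters are the bits $0,1$, a marker $\#$ that is used only when $\beta>0$, and clock letters $\langle c\rangle$ for $0\le c<\tau$. Assign them the maps
$$\phi_0(u)=\gamma u,\quad\phi_1(u)=1-\gamma+\gamma u,\quad\phi_\#(u)=\gamma+\frac{\beta(1+u)}3,\quad\phi_{\langle c\rangle}(u)=\frac{c+u}\tau .$$
A register holds a word $a_1\cdots a_l$, with $a_1$ on top, above a base digit $b\in\{0,\dots,k-1\}$. Its interval is
$$\phi_{a_1}\circ\dots\circ\phi_{a_l}\big([b/k,(b+1)/k]\big).$$

**Programs.** A program has $d$ registers and finitely many control states. Each control state applies one of the following instructions to one register.

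1. Push a specified letter, or pop a letter known to be on top.
2. Branch according to whether the top letter is $0$, $1$, or $\#$.
3. Increment the top clock letter modulo $\tau$, or the base digit modulo $k$, and branch according to whether it wrapped.
4. *Refresh*, which leaves the symbolic content unchanged.

Base increments and refreshes are used only when the control state determines the word above the base digit.

**Cells.** Give the control states $q$ disjoint closed intervals $J_q\subset[0,1]$, such that all successors of any one state have intervals of equal length. The *cell* of a configuration with control state $q$ is the product of its register intervals, each transported by the increasing affine map $[0,1]\to J_q$. The *error* of a point in coordinate $j$ is its displacement from the center of the cell, divided by the $j$th side length. The *core* is the set of points whose errors all lie in $[-1/(4d),1/(4d)]$.

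**Lemma 5 (Simulation).** *Consider finitely many configurations of a program with $n_q$ control states, at most $2d$ of which refresh. Let $k\le p^L$. There is a ReLU module with $L$ hidden layers of width $4dp+Cn_q$ that maps each core into the core of the successor configuration. It preserves all errors, except that a refresh sets the error of its register to zero.*

*Proof.* First treat refreshes as instructions that do nothing. We want the coordinatewise increasing affine map from each cell onto its successor.

Suppose that $q$ acts on register $i$. The contents of this register fall into at most three classes, which occupy intervals with disjoint interiors. Within a class, the successor control state and the affine map of register $i$ are fixed. The cores are finitely many and interior to their cells, so the classes are separated by gaps in coordinate $i$. In every coordinate $j\ne i$, the slope is $|J_{q'}|/|J_q|$, which is the same for all successors $q'$.

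On these cores, the desired map therefore has the form $\sum_jg_j(x_j)$, where each $g_j:J_q\to\mathbb R^d$ is continuous and piecewise linear with $O(1)$ breakpoints. The function $g_i$ supplies output coordinate $i$ and all constant terms. Since the intervals $J_q$ are disjoint, we can join these definitions into functions $g_j:\mathbb R\to\mathbb R^d$ with $O(n_q)$ breakpoints. Their sum takes $Cn_q$ units in one hidden layer, and $2d$ units carry it through each further layer.

For refreshes we use digit extraction (compare Bartlett et al., 1998). Put $H(z)=2\operatorname{ReLU}(z+\frac14)-2\operatorname{ReLU}(z-\frac14)$, and define
$$v_1=\operatorname{ReLU}(v)-\operatorname{ReLU}(v-k)-p^{L-1}\sum_{j:\,0<jp^{L-1}<k}H(v-jp^{L-1}),$$
$$v_l=\operatorname{ReLU}(v_{l-1})-p^{L-l}\sum_{j=1}^{p-1}H(v_{l-1}-jp^{L-l})\qquad(2\le l\le L).$$
This takes at most $2p$ units per layer. If $v\in[b+\frac14,b+\frac34]$ with $b\in\{0,\dots,k-1\}$, then $v_l=v\bmod p^{L-l}$, so $v_L=v-b$. Moreover, $v_L$ is constant for $v\le0$ and constant for $v\ge k$.

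At a state $q$ that refreshes register $i$, choose the affine function $v$ of $x_i$ that sends the interval of base digit $b$ to $[b,b+1]$. The error in coordinate $i$ is then $v_L-\frac12$. Subtract it, multiplied by the $i$th side length of the successor cell, from output coordinate $i$. On every other interval $J_{q''}$ this correction is constant, and we cancel it by shifting $g_i$ there. □

### A.5 Refreshing realization

*Proof of Proposition 1.* Put $\tau=2^{\nu m}$, $\alpha_1=\nu+1$, and $\alpha_j=1$ for $j\ge2$. Then $n=m\sum_j\alpha_j$.

**The storage program.** The program runs in rounds. At the start of a round, register $j$ holds $n-\alpha_jm$ bits above its base digit. There are $(d-1)n$ bits in all, and hence $D$ possible contents. A round has two parts.

1. *Wait.* Push $\langle0\rangle$ on register $1$, increment it until it wraps, and pop it.
2. *Clean.* For $i=1,\dots,d$, perform $m$ passes, each of which moves $\alpha_j$ bits from register $i$ to every register $j\ne i$. This moves exactly $n-\alpha_im$ bits and empties register $i$. Refresh it, and then undo the moves in reverse order.

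A move consists of a branch, a pop, and a push. Each round restores the contents, so the reachable configurations form $D$ disjoint cycles.

**The counting program.** Add a carry bit to the control state, set to $1$ at the start of each round. While emptying a register, replace each outgoing bit $a$ by $a\oplus\mathrm{carry}$, and replace the carry by $a\wedge\mathrm{carry}$. Just before a refresh, if the carry is $1$, increment the base digit and keep the carry only if it wrapped.

A round now adds $1$ modulo $D$ to the contents, read as a mixed-radix number. The reachable configurations form one cycle of length at least $\tau D$. There are at most $2d$ refreshing states.

**Unrolled control, for (i).** Take $\beta=0$ and give each pass its own control states, so that $n_q=O(m+1)$. Assign level $l=m-a$ to the $a$th pass and its reversal, and level $0$ to base increments and refreshes. Each level has $O(1)$ control states and $O(1)$ steps per round.

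Give level-$l$ states intervals of length $c/(l+1)^2$, and give the waiting states length $c$. These fit disjointly in $[0,1]$ for small $c$. The successors of any one state have equal lengths, as required.

Let $\mu_t$ be the shortest side of the cell at time $t$. Let $\Gamma$ be the maximum over rounds of
$$\Big(\sum_{t\text{ in the round}}\mu_t^{-\nu}\Big)^{1/\nu}.$$
At level $l$, every register holds at most $n-l$ bits, so $\mu_t^{-1}\le C(l+1)^2k2^{n-l}$. While waiting, register $1$ has an interval of length at least
$$2^{-(n-(\nu+1)m)}/(k\tau)=2^{-(n-m)}/k,$$
and so does every other register. Consequently,
$$\Gamma^\nu\le C\tau(k2^{n-m})^\nu+C\sum_{l\ge0}\big((l+1)^2k2^{n-l}\big)^\nu\le C(k2^n)^\nu.\tag{7}$$

**Looped control, for (ii) and (iii).** If $d=1$, the passes are empty and the unrolled program already has $O(1)$ states. If $d\ge2$, take $\beta=1/(n+2)$ and keep a marker directly above every base digit.

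Before emptying register $i$, push a second marker on one fixed register $j\ne i$. Repeat passes until the top of register $i$ is a marker. After the refresh, repeat reversed passes until the top of register $j$ is a marker, and pop it.

This program performs the same moves with $O(1)$ control states, to which we give equal lengths. It still takes $O(1)$ steps per level. Compared with $\beta=0$, the length of a register interval is multiplied by at least $(\beta/3)^2(1-\beta)^n\ge c/(n+2)^2$. The calculation in (7) gives
$$\Gamma\le C(n+2)^2k2^n.\tag{8}$$

**Decoding.** Fix a control state and a register. In the unrolled program, all words that occur have the same length. In the looped program, they contain the same number of markers and end with a marker. So none is a proper prefix of another. At their first difference, two words have either two clock letters or two letters from $\{0,1,\#\}$.

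Distinct reachable configurations therefore have cells with disjoint interiors, and hence disjoint cores. Decode a core to its cycle for storage, or to its position on the cycle for counting. Use centers of cells as encodings, and extend the decoder by a constant.

**Errors.** Apply Lemma 5. While the trajectory remains in the cores, step $t$ adds to each error the corresponding coordinate of $\xi_t$, divided by a side length of at least $\mu_t$. Every register is refreshed in every round, so each error is a sum of such terms from at most two rounds.

For bounded disturbances and $\nu=1$, this sum has magnitude at most $2\epsilon\Gamma$. By (7) or (8), the stated condition on $R$ makes it at most $1/(4d)$. By induction, the trajectory stays in the correct cores forever, and these lie in $\mathcal X$.

For Gaussian disturbances and $\nu=2$, define the same sums along the intended sequence of configurations. Each is a centered Gaussian of variance at most $2\epsilon^2\Gamma^2$. They equal the actual errors up to and including the first exit from a core. The probability of an exit by time $T$ is therefore at most
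$$2dT\exp\big(-1/(64d^2\epsilon^2\Gamma^2)\big),$$
which is at most $1/3$ under the condition in (iii).

**Shortening the cycle.** It remains to obtain a counter with exactly $N$ states. Place the interval of the control state that begins a round to the left of all others. Its cells form a product family with common side lengths $\lambda_j$. Let $s_0$ be the configuration that is lowest in every coordinate, let $z$ be its center, and put
$$\Lambda(x)=\sum_j(x_j-z_j)/\lambda_j .$$
Then $\Lambda\le1/4$ on the core of $s_0$, and $\Lambda\ge1/2$ on all other cores. For any affine function $a$ and sufficiently large $M$, the function
$$\operatorname{ReLU}\big(M(\tfrac38-\Lambda)+a\big)-\operatorname{ReLU}\big(M(\tfrac38-\Lambda)\big)$$
equals $a$ on the core of $s_0$ and vanishes on the others.

The module is affine on that core. With $2d$ more units, we can thus send the whole core to the center of the configuration $N-1$ steps before $s_0$. This creates a cycle of length $N$. The new step erases all errors, so the preceding estimates still apply. □

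### A.6 Capacity laws

*Proof of Theorems 1 and 2.* Let $\nu=1$ for bounded disturbances and $\nu=2$ for Gaussian disturbances. Constants may now also depend on $L$, except those in conditions on $w$.

*Upper bounds.* Put $\kappa=(w+1)^L\le2^Lw^L$. Theorems 3 and 4 with $\tau=1$ give $N\le CR^d$, which suffices if $\kappa\ge R$. Otherwise, for the counter take
$$\tau=\min\big\{T,\lceil(R/\kappa)^{\nu/(d+\nu)}\rceil\big\}.$$
Both $(R/\tau^{1/\nu})^d$ and $(\tau-1)\kappa R^{d-1}$ are then at most
$$(R/T^{1/\nu})^d+\kappa^{d/(d+\nu)}R^{\,d-d/(d+\nu)}.$$
For the identity, take $\tau=\min\{\lceil T/2\rceil,\lceil R^2\rceil\}$ in the second assertion of each theorem. In all cases $\log2\tau\le C\log R$. An infinite-horizon realization is covered by restricting it to a long finite horizon.

*Lower bounds.* The zero module realizes one state in both models. In the Gaussian model this uses $T\le2^R$ and $R\ge C_0$. We may therefore ignore any term whose claimed lower bound is below a constant, and it suffices to attain the two terms separately.

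For the first term, let $u=\lfloor cR/T\rfloor$, or $u=\lfloor cR/\sqrt{T\log2T}\rfloor$ in the Gaussian model, and assume $u\ge1$. Divide coordinate $j$ into $N_j=1+j\,d!\,u$ equal intervals. These numbers are pairwise coprime, since a prime dividing two of them would divide $d!\,u$.

Use the identity map for storage. For counting, translate each interval to the next one cyclically. This takes $O(1)$ units on the cores and, by the Chinese remainder theorem, gives one cycle through all $\prod_jN_j\ge u^d$ cells. Each error is a sum of at most $T$ disturbances multiplied by $N_j\le Cu$. For small $c$, the estimates in A.5 keep the trajectory in the cores through time $T$.

For the second term, use cases (i), (ii), and (iii) of Proposition 1 with, respectively,
$$U=cR,\qquad U=\frac{cR}{\log^2R},\qquad U=\frac{cR}{\log^2R\,\sqrt{\log RT}}.$$
Assume $U\ge1$. Take $p=\lfloor w/(8d)\rfloor$ and $k=\min\{p^L,\lfloor U\rfloor\}$, and let $m$ be the largest integer with $k2^{(d+\nu)m}\le U$. Then $n\le\log R$, so the conditions on $R$ and on the width hold for small $c$ and large $C_0$. Maximality of $m$ gives
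$$D=k(k2^n)^{d-1}\ge ckU^{d-1},\qquad 2^{\nu m}D\ge c\,k^{d/(d+\nu)}U^{\,d-d/(d+\nu)}.$$
Both bounds are homogeneous of degree $d$ in $(k,U)$, and $k\ge chU/R$. They therefore match the second terms within a factor $c(U/R)^d$, which is the asserted loss in each case. □

### A.7 One network for all small noise levels

*Proof of Corollary 1.* Use the looped storage program with $\nu=k=p=L=1$, no waiting, and a fixed gap $\beta>0$. The program does not depend on $m$. The three classes of a branch lie in the disjoint closed intervals $\phi_0([0,1])$, $\phi_\#([0,1])$, and $\phi_1([0,1])$. The network of Lemma 5 can therefore be chosen independently of $m$.

At level $l$, every side of a cell has length at least $c_\beta\gamma^{n-l}$, so $\Gamma\le C_\beta\gamma^{-n}$. Choose the largest $m$ with $2\epsilon C_\beta\gamma^{-n}\le1/(4d)$. The network then stores
$$2^{(d-1)n}\ge c'_\beta R^{(d-1)/\log(1/\gamma)}$$
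symbols forever. The exponent tends to $d-1$ as $\beta\to0$. The upper bound follows from (2) as $\tau\to\infty$. □

### A.8 Convex certificates

*Proof of Proposition 2.* By Brouwer's theorem, $F$ has a fixed point in each $K_s$. Suppose that the fixed points of $K_s$ and $K_{s'}$ lie in one region, with $s\ne s'$. Since the region is convex and $F$ is affine on it, $F$ fixes the segment joining them. Disturbances of size at most $\sigma$ can move the state along this segment from $K_s$ into $K_{s'}$. This contradicts the invariance of $K_s$, so the $N$ fixed points lie in distinct regions. □
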